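# Feedback survey schemes for stochastic gradient descent: one design for all criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** When stochastic gradient descent draws observations with unequal probabilities, the best probabilities depend on which function of the parameter is to be estimated. Existing theory settles for a compromise, such as the trace of the asymptotic covariance. We show that the compromise can be avoided if the design reacts to the current error. Let $\sigma(u)$ be the smallest asymptotic standard deviation that any sequential design can give to the single contrast $u$. We construct one data-driven design that attains $\sigma(u)$ in the law of the iterated logarithm for all $u$ at once. Its almost sure error is the smallest possible in every norm, and it keeps the central limit theorem of any prescribed baseline. In dimension $q$ and at confidence $1-\delta$, a variant bounds all contrasts simultaneously by $C\sigma(u)\sqrt{q+\log(1/\delta)}$, where classical designs may need $\sqrt{q\log(q/\delta)}$. The same principle gives a finite-sample bound of $O(q/\varepsilon^2)$ gradient evaluations under general a priori bounds on the gradients, whereas sampling without feedback can require $\Omega(q\log q/\varepsilon^2)$.

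## 1. Introduction

Survey theory explains how to sample for one variable of interest [17, 14]. With several variables the prescriptions conflict, and an allocation must be negotiated between them [5]. The same difficulty arises in stochastic gradient descent (SGD). Clémençon, Bertail, Chautru and Papa [11] introduced Horvitz-Thompson gradient descent (HTGD), in which the inclusion probabilities depend on the current iterate. They proved a central limit theorem and found the Poisson design that minimizes the trace of its covariance. Other scalar criteria lead to other probabilities [16, 24, 23], which can also be learned on-line [6, 12, 1]. To our knowledge, the asymptotically optimal designs in this literature all converge. The error is then asymptotically Gaussian, and in general no attainable covariance is smaller than all the others.

Our purpose is to solve the design problem without choosing a criterion. We allow every design that depends on the past, while keeping the HTGD recursion and its conditional unbiasedness.

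- There is a convex body $K$ that the normalized errors of *every* design fill out almost surely, and *one* design whose errors have no limit point outside $K$ (Theorem 1).
- At a fixed confidence level, a Scheffé-type bound holds as though each contrast had its own optimal design (Theorem 2).
- Feedback lowers the number of gradients needed for convex $M$-estimation, even against competitors that may use any estimator (Theorem 3).

The construction keeps a log-concave distribution over directions, tilts it towards the current error, and averages the single-purpose optimal designs against it. A convexity property of inverse probability weights keeps this distribution log-concave, and log-concavity makes the averaging cheap.

Several ideas are borrowed. Aiming an experiment at the currently most plausible alternative goes back to Chernoff [10]. That controlling variances produces non-Gaussian limits is familiar from Peng's theory [20]. Our potentials come from the method of mixtures [21] and the entropic barrier [7]. Jambulapati, Lee, Liu and Sidford [15] obtain fixed sampling probabilities by averaging norms against a log-concave law. Their guarantees, like those for Lewis weights in regression [9, 18], carry logarithmic factors. In the special case of multi-armed bandits, the removal of such a factor by adaptivity is classical [2].

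Section 2 sets up the problem and Section 3 describes the design. The results are stated in Section 4 and illustrated in Section 5. Proofs are given in the two appendices.

## 2. Theoretical background

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\preceq$ is the Loewner order. The data $Z_1,\dots,Z_N$ are fixed. The *cluster set* of a sequence is the set of its limit points.

### 2.1. Iterative $M$-estimation

Put $f_i=\psi(Z_i,\cdot)/N$. We minimize $\widehat L_N=\sum_{i=1}^Nf_i$ over $\mathbb R^q$. The following is assumed everywhere except in Section 4.5.

**Assumption 1.** The $f_i$ have bounded Lipschitz Hessians, and $\widehat L_N$ is $l$-strongly convex with minimizer $\theta^*$. The vectors $g_i=\nabla f_i(\theta^*)$ span $\mathbb R^q$. The step sizes are $\gamma_t=\gamma_1t^{-\alpha}$ with $1/2<\alpha<1$.

We write $H=\nabla^2\widehat L_N(\theta^*)$ and $s_t=\sum_{r<t}\gamma_r$. Note that $\sum_ig_i=0$.

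### 2.2. Sequential survey designs

Fix a sample size $n\ge1$ and a nonempty compact convex set
$$\Pi\subset\Big\{\pi\in(0,\infty)^N:\ \sum_i\pi_i=n\Big\}$$
of feasible allocations. It may impose floors, caps or cost constraints, or require $\pi_i$ to depend only on an auxiliary variable.

A *design* is a sequence $\pi_t\in\Pi$, where $\pi_t$ is measurable with respect to the past $\mathcal F_t$. The past may include extra randomization. Given $\mathcal F_t$, we draw $n$ units independently with probabilities $\pi_{t,i}/n$, and $\epsilon_{t,i}$ counts the draws of unit $i$. Poisson sampling is treated in Section 4.4. From a fixed $\theta_1$, the iterates and their normalized errors are
$$\theta_{t+1}=\theta_t-\gamma_t\sum_{i=1}^N\frac{\epsilon_{t,i}}{\pi_{t,i}}\nabla f_i(\theta_t),\qquad X_t=\frac{\theta_t-\theta^*}{\sqrt{\gamma_t}}.\tag{1}$$
For $\pi\in\Pi$, set
$$\Gamma_\pi=\sum_i\frac{g_ig_i^T}{\pi_i},\qquad\Sigma_\pi=\int_0^\infty e^{-sH}\Gamma_\pi e^{-sH}\,ds.$$
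These are the covariance of the gradient estimate at $\theta^*$ and the solution of the Lyapunov equation $H\Sigma+\Sigma H=\Gamma_\pi$.

We call a design *convergent* if $\pi_t$ tends almost surely to a deterministic limit. Designs that are continuous functions of $\theta_t$, as in [11], are convergent.

### 2.3. Single-purpose optimal designs

For a contrast $u\in\mathbb R^q$, define
$$v(u)=\min_{\pi\in\Pi}u^T\Gamma_\pi u,\qquad\sigma^2(u)=\int_0^\infty v(e^{-sH}u)\,ds,\tag{2}$$
and let $\pi^*(u)$ be the minimizer of least norm. When no constraint other than the sample size is active, $\pi_i^*(u)\propto|\langle u,g_i\rangle|$.

By Lemma 1 in Appendix A, $\sigma^2(u)$ is the smallest asymptotic variance of $\langle u,X_T\rangle$ over all designs, including those tailored to $u$ and to the horizon $T$.

The function $(a,p)\mapsto a^2/p$ is jointly convex, and partial minimization over a convex set preserves convexity. Hence **$v$ is convex**, although it is a minimum of quadratic forms. It follows that $\sqrt v$ and $\sigma$ are norms. We denote the dual norm of $\sigma$ and its unit ball by
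$$\|x\|_K=\sup_{u\ne0}\frac{\langle u,x\rangle}{\sigma(u)},\qquad K=\{x:\|x\|_K\le1\}.$$

## 3. Feedback Horvitz-Thompson gradient descent

A compromise between $q$ unrelated contrasts can multiply their variances by $q$. For a log-concave family of contrasts, the loss is a universal constant.

**Proposition 1 (Log-concave averaging).** *Let $\rho$ be a log-concave law on $\mathbb R^q$ with mean $m$ and covariance $Q$. Let $u\mapsto\pi(u)\in\Pi$ be measurable and put $\bar\pi=\int\pi(u)\rho(du)$. Then, for all $k\ge0$,*
$$\operatorname{Tr}\big(\Gamma_{\bar\pi}(k\,mm^T+Q)\big)\le(k+16)\int u^T\Gamma_{\pi(u)}u\;\rho(du).$$

The factor 16 affects only the covariance term. Letting $k$ grow will therefore give exact constants.

> **Feedback HTGD algorithm**
>
> **(Input.)** The set $\Pi$ and a continuous baseline $\theta\mapsto\pi^\circ(\theta)\in\Pi$. Put $k_t=(\log t)^{1/3}$.
>
> **(Iterations.)** Take $\pi_1=\pi^\circ(\theta_1)$ and apply (1). For $t\ge2$:
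>
> 1. Compute the running averages $\bar\theta_t=t^{-1}\sum_{r\le t}\theta_r$ and
> $$\widetilde H=\frac1{t-1}\sum_{r<t}\sum_i\frac{\epsilon_{r,i}}{\pi_{r,i}}\nabla^2f_i(\theta_r),\qquad\widetilde M_i=\frac1{t-1}\sum_{r<t}\frac{\epsilon_{r,i}}{\pi_{r,i}}\nabla f_i(\theta_r)\nabla f_i(\theta_r)^T.$$
> 2. Put $\widetilde X_t=(\theta_t-\bar\theta_t)/\sqrt{\gamma_t}$. If $\|\widetilde X_t\|\le k_t$, or if $\widetilde H$ or $\sum_i\widetilde M_i$ is not positive definite, take $\pi_t=\pi^\circ(\theta_t)$.
> 3. Otherwise define $\tilde\sigma$ and $\tilde\pi^*$ as in (2), with $\widetilde H$ and $\widetilde M_i$ in place of $H$ and $g_ig_i^T$, and take
> $$\pi_t=\int\tilde\pi^*(u)\,\tilde\rho_t(du),\qquad\tilde\rho_t(du)\propto\exp\Big\{\frac{\langle u,\widetilde X_t\rangle}{\sqrt{k_t+17}}-\frac{\tilde\sigma^2(u)}2\Big\}du.$$
> 4. Draw the sample and apply (1).

**Remark 1 (Information and cost).** Only sampled units are evaluated, and neither $\theta^*$ nor $H$ is assumed known. If allocations are constant on strata, only the stratum totals of the $\widetilde M_i$ need to be stored. Step 3 requires a $q$-dimensional log-concave integral, whose cost we do not analyze. The probability of entering that step tends to zero.

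## 4. Main results

### 4.1. A uniformly best design

**Theorem 1 (Almost sure optimality).**

*(i) Under every design, the cluster set of $X_t/\sqrt{2\log s_t}$ almost surely contains $K$.*

*(ii) Under the feedback design, this cluster set almost surely equals $K$. Moreover $X_t\Rightarrow\mathcal N(0,\Sigma_{\pi^\circ(\theta^*)})$, with convergence of all moments.*

Thus, almost surely and for every continuous loss $F$ at once, the feedback design gives
$$\limsup_{t\to\infty}F\Big(\frac{\theta_t-\theta^*}{\sqrt{2\gamma_t\log s_t}}\Big)=\max_KF,$$
and no design gives less. For $F=\langle u,\cdot\rangle$ the value is $\sigma(u)$. Choosing a trace-optimal baseline, as in [11], keeps its mean squared error as well.

### 4.2. Simultaneous confidence bounds

The next result concerns a fixed horizon and a fixed confidence level. Like the optimal design of [11], its design uses $H$ and the gradients of all units.

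**Theorem 2 (A Scheffé bound with single-purpose variances).**

*(i) For every $k\ge1$ there are designs, one for each horizon $T$, such that for all $\delta\in(0,1)$,*
$$\liminf_{T\to\infty}\mathbb P\Big\{\forall u:\ |\langle u,X_T\rangle|\le\sigma(u)\Big(1+\frac9k\Big)\sqrt{2\log\frac1\delta+2kq\log(k+9)}\Big\}\ge1-\delta.$$

*(ii) For any designs, possibly depending on $T$, we have $\liminf_T\mathbb E\|X_T\|_K^2\ge q$. In addition, for every nonempty open set $O$,*
$$\liminf_{L\to\infty}\ \liminf_{T\to\infty}\frac1{L^2}\log\mathbb P\{X_T\in LO\}\ge-\inf_{x\in O}\frac{\|x\|_K^2}2.$$

The constants do not depend on the population, on $\Pi$ or on the conditioning of $H$. By (ii), the order $q$ is unavoidable in mean square for every population. The coefficient 2 of $\log(1/\delta)$, approached as $k\to\infty$, is also optimal.

### 4.3. Comparison with convergent designs

Let $E_\pi=\{x:x^T\Sigma_\pi^{-1}x\le1\}$, the ellipsoid of the classical law of the iterated logarithm for stochastic algorithms [19].

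**Proposition 2 (The price of a convergent design).**

*(i) If a design converges to $\pi$, its cluster set almost surely contains $E_\pi$.*

*(ii) We have $K\subset E_\pi$, with equality if and only if $\Gamma_\pi\preceq\Gamma_{\pi'}$ for all $\pi'\in\Pi$.*

*(iii) Some $\pi\in\Pi$ satisfies $E_\pi\subset\sqrt q\,K$.*

So, unless one allocation is already best for every contrast, each continuous design is strictly improved by its feedback version. The limit law is unchanged and the cluster set is smaller. Section 5 shows that the factor in (iii) is sharp.

### 4.4. Extensions

**Poisson schemes.** Suppose $\pi_{\max}=\max_{\pi\in\Pi}\max_i\pi_i<1$ and let the $\epsilon_{t,i}$ be conditionally independent Bernoulli variables. The covariance at $\theta^*$ then lies between $(1-\pi_{\max})\Gamma_\pi$ and $\Gamma_\pi$. The upper bounds in Theorems 1 and 2 hold unchanged, and the lower bounds hold with $\sigma$ multiplied by $\sqrt{1-\pi_{\max}}$. The central limit theorem holds with the Poisson covariance.

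**Averaged iterates.** Theorem 2(i) and the lower bound $q$ also hold for $\sqrt T(\bar\theta_T-\theta^*)$, with $\sigma^2(u)=v(H^{-1}u)$.

**Remark 2 (Scope).** Theorems 1 and 2 compare designs for a given estimator, which is the problem posed in [11]. Changing the estimator can do better. For instance, the average $\bar\theta_t$ converges faster than $\theta_t$. The lower bounds of the next subsection apply to all estimators.

### 4.5. A finite-sample result under a priori information

Let the losses $\psi_i=\psi(Z_i,\cdot)$ now be convex and possibly nonsmooth, and let $\Theta\subset\mathbb R^q$ be compact and convex. The a priori information consists of known seminorms $W_i$ such that the subgradients satisfy
$$|\langle\nabla\psi_i(\theta),u\rangle|\le W_i(u)\qquad(\theta\in\Theta,\ u\in\mathbb R^q).$$
For logistic, hinge or quantile losses with covariates $x_i$, one can take $W_i(u)=|\langle x_i,u\rangle|$, which does not involve the responses.

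Assume that $\overline W=N^{-1}\sum_iW_i$ is a norm and that $\Theta\subset\mathcal B=\{\overline W\le D\}$. Thus $D$ bounds the maximum over $\Theta$ of the average of the $W_i$. This can be much smaller than the average of their maxima.

Let $\chi$ be the log-Laplace transform of the uniform law on $2\mathcal B$. Let $R$ be its convex conjugate and $D_R$ the Bregman divergence of $R$. For $\theta\in\Theta$, let $\mu_\theta$ be the exponential tilt of that uniform law with mean $\theta$.

Start from $\theta_1=\arg\min_\Theta R$. At step $t$, draw one unit $I_t$ with probabilities $p_i(\theta_t)\propto\int W_i\,d\mu_{\theta_t}$, and set
$$\hat g_t=\frac{\nabla\psi_{I_t}(\theta_t)}{Np_{I_t}(\theta_t)},\qquad\theta_{t+1}=\arg\min_{\theta\in\Theta}\{\eta\langle\hat g_t,\theta\rangle+D_R(\theta,\theta_t)\}.$$

**Theorem 3 (Gradient complexity).**

*(i) If $T\ge q$ and $\eta=\sqrt{q/T}/(24D)$, then*
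$$\mathbb E\widehat L_N(\bar\theta_T)-\min_\Theta\widehat L_N\le33\,D\sqrt{q/T}.$$

*(ii) There is a universal $c>0$ with the following property. For all $q\ge2$ and $0<\varepsilon\le1/8$, there are $N$, $\Theta$ and $(W_i)$ with $D=1$ for which every method that outputs a point of $\Theta$ and guarantees expected error $\varepsilon$ needs $T\ge cq/\varepsilon^2$ evaluations. If the units are selected before any of them is evaluated, it needs $T\ge cq\log q/\varepsilon^2$.*

## 5. An illustrative example

Take $\psi(z,\theta)=\|\theta-z\|^2/2$ and $q$ strata of equal size. In stratum $j$, half of the observations equal the basis vector $e_j$ and half equal $-e_j$. An allocation gives stratum $j$ a share $\beta_j\ge\tau/q$ of the sample, spread uniformly, where $0<\tau\le1/2$. With $\omega=1/(2nq^2)$,
$$\Sigma_\pi=\operatorname{diag}(\omega/\beta_j),\qquad\omega\le\sigma^2(e_j)\le\frac{\omega}{1-\tau}.$$

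The trace-optimal allocation is uniform, and its cluster set is the ball of radius $\sqrt{q\omega}$. As $\tau\to0$, $K$ tends to the cube $[-\sqrt\omega,\sqrt\omega]^q$ inscribed in that ball. Every allocation has some $\beta_j\le1/q$, so
$$\limsup_t\frac{\|X_t\|_\infty^2}{2\log s_t}\quad\begin{cases}\ge q\,\omega&\text{for every convergent design},\\ \le\omega/(1-\tau)&\text{for the feedback design.}\end{cases}$$

There is also a gain at fixed confidence. Under a convergent design the limiting coordinates are independent Gaussians, and at least half of them have variance at least $q\omega/2$. For $\delta\le1/2$, the limiting $(1-\delta)$-quantile of $\|X_T\|_\infty^2/\omega$ is therefore at least a constant times $q\log(q/\delta)$. Theorem 2 reduces it to $O(q+\log(1/\delta))$.

## 6. Conclusion

For almost sure accuracy, the conflict between optimality criteria in survey-based SGD comes from requiring the design to converge. Without that requirement, one design is best in every norm. The same averaging principle gives simultaneous confidence bounds of optimal order and removes a logarithm from the gradient complexity. We have not optimized the numerical constants, and the full gain of $q$ appears only when $\log(1/\delta)$ is large compared with $q$. Finding cheap approximations to the log-concave average remains open.

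## Appendix A. Technical proofs

We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The positive constants $c,C$ may change from line to line. They may depend on the population, $\Pi$, $\theta_1$ and the step sizes, but not on the design.

We use two facts from [13, Lemmas 5.5 and 5.7]. A centered real log-concave variable $U$ with variance 1 has density at most 1, and $\mathbb P\{|U|>r\}\le e^{1-r}$. A variable with density at most $M$ satisfies $\mathbb E|U|\ge1/(4M)$. Hence every real log-concave variable, centered or not, satisfies
$$\operatorname{sd}(U)\le4\,\mathbb E|U|.\tag{3}$$

### Proof of Proposition 1

Under $\rho$, the variable $a_i=\langle u,g_i\rangle$ is log-concave or constant. By (3) and the Cauchy-Schwarz inequality,
$$g_i^T(kmm^T+Q)g_i\le(k+16)\Big(\int|a_i|\,d\rho\Big)^2\le(k+16)\,\bar\pi_i\int\frac{a_i^2}{\pi_i(u)}\,d\rho.$$
Divide by $\bar\pi_i$ and sum over $i$. ∎

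### Preliminary lemmas

Define
$$\xi_t=-\sum_i\frac{\epsilon_{t,i}}{\pi_{t,i}}g_i,\qquad B_{t,T}=\frac{\gamma_t}{\sqrt{\gamma_T}}\prod_{t<r<T}(I-\gamma_rH),\qquad Y_T=\sum_{t<T}B_{t,T}\,\xi_t.$$
The $\xi_t$ are uniformly bounded martingale differences with conditional covariance $\Gamma_{\pi_t}$. Since $\gamma_t/\gamma_{t+1}=1+o(\gamma_t)$,
$$\|B_{t,T}\|\le C\sqrt{\gamma_t}\,e^{-l(s_T-s_t)/2},\qquad B_{t,T}=\sqrt{\gamma_t}\,\big(e^{-(s_T-s_t)H}+o(1)\big).\tag{4}$$
The second estimate is uniform for bounded $s_T-s_t$. For the same reason, $\sum_{t<T}\gamma_t^{1+a}e^{-b(s_T-s_t)}=O(\gamma_T^a)$ for $a\ge0$ and $b>0$. Together with convergence of Riemann sums, this gives
$$\sum_t\|B_{t,T}\|^2\le C,\qquad\sum_t\|B_{t,T}\|^3\to0,\qquad\sum_tv(B_{t,T}u)\to\sigma^2(u),\tag{5}$$
the last uniformly on the unit sphere. By Azuma's inequality and the Borel-Cantelli lemma,
$$\limsup_t\|Y_t\|/\sqrt{\log t}\le C\quad\text{a.s.}\tag{6}$$

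**Lemma 1 (Linearization).** *Put $\Delta_t=\theta_t-\theta^*$. In every $L^p$ with $p<\infty$, uniformly over designs,*
$$\Delta_T=O(\sqrt{\gamma_T}),\qquad X_T-Y_T=O(\sqrt{\gamma_T}),\qquad\sum_{t\le T}\Delta_t=H^{-1}\sum_{t\le T}\xi_t+o(\sqrt T).$$

*Proof.* The gradient estimate is conditionally unbiased and has norm at most $C(1+\|\Delta_t\|)$. For an integer $j\ge1$ and large $t$, Taylor's formula, strong convexity and Young's inequality give
$$\begin{aligned}\mathbb E_t\|\Delta_{t+1}\|^{2j}&\le(1-2jl\gamma_t+C\gamma_t^2)\|\Delta_t\|^{2j}+C\gamma_t^2\|\Delta_t\|^{2j-2}+C\gamma_t^{2j}\\&\le(1-l\gamma_t)\|\Delta_t\|^{2j}+C\gamma_t^{j+1}.\end{aligned}$$
By induction, $\mathbb E\|\Delta_t\|^{2j}\le C\gamma_t^j$.

Next write
$$\Delta_{t+1}=(I-\gamma_tH)\Delta_t+\gamma_t(\xi_t+\zeta_t+e_t),\tag{7}$$
where
$$\zeta_t=-\sum_i\Big(\frac{\epsilon_{t,i}}{\pi_{t,i}}-1\Big)\big(\nabla f_i(\theta_t)-g_i\big),\qquad e_t=H\Delta_t-\nabla\widehat L_N(\theta_t).$$
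The $\zeta_t$ are martingale differences of size $O(\|\Delta_t\|)$, and $e_t=O(\|\Delta_t\|^2)$. Unroll (7). By the Burkholder and Minkowski inequalities, the $L^p$ norm of $X_T-Y_T$ is at most
$$Ce^{-ls_T/2}+C\Big(\sum_t\|B_{t,T}\|^2\gamma_t\Big)^{1/2}+C\sum_t\|B_{t,T}\|\gamma_t=O(\sqrt{\gamma_T}).$$

Finally, (7) gives
$$H\sum_{t\le T}\Delta_t-\sum_{t\le T}\xi_t=\sum_{t\le T}\frac{\Delta_t-\Delta_{t+1}}{\gamma_t}+\sum_{t\le T}\zeta_t+\sum_{t\le T}e_t.$$
The first sum is $O(T^{\alpha/2})$, by summation by parts. The others are $O(T^{(1-\alpha)/2})$ and $O(T^{1-\alpha})$. All three are $o(\sqrt T)$. ∎

Under every design,
$$\operatorname{Var}\langle u,Y_T\rangle\ge\sum_tv(B_{t,T}u),\tag{8}$$
with equality for $\pi_t=\pi^*(B_{t,T}u)$. This proves the interpretation of $\sigma$ given in Section 2.3.

The convex function $v$ is touched from above at every point by a quadratic form. It is therefore differentiable, hence $C^1$, and so is $\sigma^2$. Let $\nu$ be the probability law with density proportional to $e^{-\sigma^2(u)/2}$, and set
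$$\phi(y)=\log\int e^{\langle u,y\rangle}\nu(du),\qquad\rho_y(du)=e^{\langle u,y\rangle-\phi(y)}\nu(du),\qquad V(y)=\int v\,d\rho_y.$$
The law $\rho_y$ is log-concave, with mean $\nabla\phi(y)$ and covariance $\nabla^2\phi(y)$.

**Lemma 2 (The potential).** *For all $y\in\mathbb R^q$ and $0<\kappa<1$:*

*(a) $\phi(y)\ge\frac{1-\kappa}2\|y\|_K^2+\frac q2\log\kappa$.*

*(b) $\|\nabla^j\phi(y)\|\le C(1+\|y\|)^j$ for $j=1,2,3$.*

*(c) $\langle Hy,\nabla\phi(y)\rangle=\frac12V(y)-\operatorname{Tr}H$.*

*(d) $V(y)\ge c\|y\|^2-C$.*

*Proof.* (a) Substitute $u=u_0+w$ and use
$$\sigma^2(u)\le\frac{\sigma^2(u_0)}{1-\kappa}+\frac{\sigma^2(w)}\kappa.$$
By symmetry, removing the factor $e^{\langle w,y\rangle}$ decreases the resulting integral. Rescaling $w$ yields the factor $\kappa^{q/2}$. Then maximize over $u_0$.

(b) Since $\phi\ge0$, the density of $\rho_y$ is at most $Ce^{-c\|u\|^2}$ on $\{\|u\|\ge C\|y\|\}$. Its moments of order $j$, and hence its cumulants, are $O((1+\|y\|)^j)$.

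(c) Differentiating $\sigma^2(e^{-sH}u)$ at $s=0$ gives
$$\langle Hu,\nabla\sigma^2(u)\rangle=v(u),$$
a non-quadratic form of the Lyapunov equation. The divergence of $Hu\,e^{\langle u,y\rangle-\sigma^2(u)/2}$ integrates to zero, which is (c).

(d) By convexity and (a), $\langle y,\nabla\phi(y)\rangle\ge\phi(y)\ge c\|y\|^2-C$. By Jensen's inequality, $V(y)\ge v(\nabla\phi(y))\ge c\|\nabla\phi(y)\|^2$. ∎

**Lemma 3 (Reaching a point under any design).** *Let $x\in\mathbb R^q$ and $\varepsilon>0$. For every large enough $A$ there are $L_0,T_0$ such that, under every design,*
$$\mathbb P\Big\{\Big\|\sum_{T'\le t<T}B_{t,T}\xi_t-Lx\Big\|\le\varepsilon L\ \Big|\ \mathcal F_{T'}\Big\}\ge\exp\Big\{-\frac{L^2}2\big(\|x\|_K^2+\varepsilon\big)\Big\}$$
*whenever $T\ge T_0$, $A\le s_T-s_{T'}\le A+1$ and $L_0\le L\le\log T$.*

*Proof.* Let $u$ maximize $\langle u,x\rangle-\sigma^2(u)/2$. Then $\sigma(u)=\|x\|_K$ and
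$$x=\int_0^\infty e^{-sH}w(s)\,ds,\qquad w(s)=\tfrac12\nabla v(e^{-sH}u).$$
Because $\sqrt v$ is a norm, for all $z\in\mathbb R^q$ and $\pi\in\Pi$,
$$\langle w(s),z\rangle^2\le v(e^{-sH}u)\,v(z)\le v(e^{-sH}u)\,z^T\Gamma_\pi z.$$
Hence
$$w(s)^T\Gamma_\pi^{-1}w(s)\le v(e^{-sH}u)\qquad\text{for all }\pi\in\Pi.\tag{9}$$

Take $A$ such that $\int_A^\infty\|e^{-sH}w(s)\|\,ds\le\varepsilon/4$. Define a law $\mathbb Q$ by tilting the conditional law of each draw, for $T'\le t<T$, by $e^{\langle\lambda_t,\xi_t\rangle}$, where
$$\lambda_t=L\sqrt{\gamma_t}\,\Gamma_{\pi_t}^{-1}w(s_T-s_t).$$
Under $\mathbb Q$, the conditional mean of $\xi_t$ is $L\sqrt{\gamma_t}\,w(s_T-s_t)+O(L^2\gamma_t)$. By (4), the predictable part of $\sum B_{t,T}\xi_t$ is within $\varepsilon L/2$ of $Lx$ for large $T$. Its martingale part has variance $O(1)$.

By (9), the predictable part of $\log(d\mathbb Q/d\mathbb P)$ under $\mathbb Q$ is
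$$\sum_t\Big(\tfrac12\lambda_t^T\Gamma_{\pi_t}\lambda_t+O(\|\lambda_t\|^3)\Big)\le\frac{L^2}2\big(\sigma^2(u)+o(1)\big).$$
Its martingale part has variance $O(L^2)$.

For large $L$ and $T$, Chebyshev's inequality shows that, with conditional $\mathbb Q$-probability at least $1/2$, the event of the lemma holds and $\log(d\mathbb Q/d\mathbb P)\le L^2(\|x\|_K^2+\varepsilon/2)/2$. Change the measure back, and enlarge $L_0$ to absorb the factor $1/2$. ∎

### Proof of Theorem 1

By Lemma 1 and the Borel-Cantelli lemma, almost surely
$$\Delta_t=O(t^{-c}),\qquad X_t-Y_t=O(t^{-c}),\qquad\widetilde X_t-Y_t=O(t^{-c}).\tag{10}$$
The last estimate uses $\bar\theta_t-\theta^*=O(t^{-1/2})$ in every $L^p$, together with $\alpha<1$. It therefore suffices to study $Y_t$.

**(i)** Fix $x$ and $\varepsilon>0$ with $\|x\|_K^2+\varepsilon\le1$, and put $L_T=\sqrt{2\log s_T}$. Let $T_{j+1}$ be the first time $T$ with $s_T-s_{T_j}\ge A$.

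With $L=L_{T_{j+1}}$, the event of Lemma 3 for the $j$-th block has conditional probability at least $1/s_{T_{j+1}}$ for large $j$. These bounds are not summable, since $s_{T_j}=O(j)$. By Lévy's conditional Borel-Cantelli lemma, infinitely many of the events occur.

The draws before the block contribute at most $Ce^{-lA/2}\|Y_{T_j}\|$ to $Y_{T_{j+1}}$. By (6),
$$\liminf_T\|Y_T/L_T-x\|\le\varepsilon+Ce^{-lA/2}\quad\text{a.s.}$$
Let $A\to\infty$ and $\varepsilon\to0$, and let $x$ range over a countable dense subset of the interior of $K$. Cluster sets are closed, so (i) follows.

**(ii)** *Step 1: the estimated design.* Put $y_t=Y_t/\sqrt{k_t+17}$. By (6), eventually $\|y_t\|\le\log t$. All estimates below hold almost surely for large $t$.

Replacing $\theta_r$ by $\theta^*$ in $\widetilde H$ and $\widetilde M_i$ changes them by $O(t^{-c})$, by (10). Azuma's inequality then shows that they are within $O(t^{-c})$ of $H$ and $g_ig_i^T$. Consequently, uniformly in $u$,
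$$|\tilde\sigma^2(u)-\sigma^2(u)|=O(t^{-c})\|u\|^2,\qquad u^T\Gamma_{\tilde\pi^*(u)}u\le v(u)+O(t^{-c})\|u\|^2.$$

By the tail bound in the proof of Lemma 2(b), both $\tilde\rho_t$ and $\rho_{y_t}$ have mass $O(1/t)$ outside a ball of radius $C\log t$. Inside it, their unnormalized log-densities differ by $O(t^{-c}\log^2t)$. After decreasing $c$, their total variation distance is thus $O(t^{-c})$.

Apply Proposition 1 to $\rho_{y_t}$ and $\tilde\pi^*$. Since $\pi\mapsto\Gamma_\pi$ is Lipschitz on $\Pi$, whenever step 3 of the algorithm is used we obtain
$$J_t:=\operatorname{Tr}\Big(\Gamma_{\pi_t}\big(k_t\nabla\phi\nabla\phi^T+\nabla^2\phi\big)(y_t)\Big)\le(k_t+16)V(y_t)+O(t^{-c}).\tag{11}$$

*Step 2: the drift.* We have
$$y_{t+1}-y_t=-\gamma_tHy_t+\sqrt{\frac{\gamma_t}{k_t+17}}\;\xi_t+O\Big(\frac{\log t}t\Big),\qquad k_{t+1}-k_t=O(1/t).$$
Put $G_t=\exp\{k_t\phi(y_t)\}$ and expand to second order. By Lemma 2(b), the remainder is at most $\gamma_t^{3/2}+1/t$ times a power of $\log t$, which is $o(\gamma_t)$. Using Lemma 2(c),
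$$\frac{\mathbb E_tG_{t+1}}{G_t}=1+\gamma_tk_t\Big[\operatorname{Tr}H-\frac{V(y_t)}2+\frac{J_t}{2(k_t+17)}\Big]+o(\gamma_t).\tag{12}$$

Fix a large constant $C_1\ge4$. If $\|y_t\|^2\ge C_1k_t$, then $\|\widetilde X_t\|>k_t$ and (11) applies. The bracket in (12) is then at most
$$\operatorname{Tr}H-\frac{V(y_t)}{2(k_t+17)}+o(1)\le-1,$$
by Lemma 2(d).

If $\|y_t\|^2<C_1k_t$, then $G_t\le e^{Ck_t^2}$ and the bracket is $O(k_t)$ for any $\pi_t\in\Pi$. Since $k_t^2=o(\log s_t)$, both cases give
$$\mathbb E_tG_{t+1}\le G_t+\gamma_ts_t^{o(1)}.$$

*Step 3: the cluster set.* The Robbins-Siegmund theorem [22] states that a nonnegative adapted sequence $U_t$ converges to a finite limit almost surely on the event $\sum_t(\mathbb E_tU_{t+1}-U_t)_+<\infty$. It applies to $U_t=G_t/s_t^{1+\varepsilon}$, because $\sum_{t\ge2}\gamma_ts_t^{-1-\varepsilon/2}<\infty$. Hence
$$k_t\phi(y_t)\le(1+\varepsilon)\log s_t+O(1).$$
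By Lemma 2(a), for fixed $\kappa$ the left side is at least
$$\frac{(1-\kappa)k_t}{2(k_t+17)}\|Y_t\|_K^2-O(k_t).$$
Letting $\varepsilon,\kappa\to0$ gives $\limsup_t\|Y_t\|_K^2/(2\log s_t)\le1$. Together with (i), this identifies the cluster set.

*Step 4: the limit law.* The sequence $\widetilde X_t$ is tight and $k_t\to\infty$, so $\pi_t\to\pi^\circ(\theta^*)$ in probability. By (4),
$$\sum_tB_{t,T}\Gamma_{\pi_t}B_{t,T}\to\Sigma_{\pi^\circ(\theta^*)}\quad\text{in }L^1.$$
The increments of $Y_T$ tend to zero uniformly, so the martingale central limit theorem applies. Moments converge by Lemma 1. ∎

### Proof of Theorem 2

**(i)** Fix $T$ and write $B_t=B_{t,T}$. Put
$$S_t=\sum_{r<t}B_r\xi_r,\qquad a_t(u)=\sum_{r<t}v(B_ru),\qquad M_t=\int\exp\Big\{\langle u,S_t\rangle-\frac{k+16}2a_t(u)\Big\}\nu(du).$$
Let $\rho^{(t)}$ be the probability law obtained by normalizing this integrand. It is log-concave because $v$ is convex. The design is
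$$\pi_t=\int\pi^*(B_tu)\,\rho^{(t)}(du).$$

Fix $b>0$. In this proof, $C_b$ denotes a constant that may also depend on $b$ and $k$. On $\{\|S_t\|\le b\}$, the density of $\rho^{(t)}$ is at most $C_be^{-c\|u\|^2}$, since $0\le a_t(u)\le C\|u\|^2$. Let $m$ and $Q$ be the mean and covariance of $B_tu$ under $\rho^{(t)}$. Then
$$\log\frac{M_{t+1}}{M_t}=\langle m,\xi_t\rangle+\frac12\xi_t^TQ\xi_t-\frac{k+16}2\int v(B_tu)\,d\rho^{(t)}+O(\|B_t\|^3).$$
Multiply by $k$, exponentiate and take expectations:
$$\frac{\mathbb E_tM_{t+1}^k}{M_t^k}\le1+\frac k2\Big[\operatorname{Tr}\big(\Gamma_{\pi_t}(kmm^T+Q)\big)-(k+16)\int v(B_tu)\,d\rho^{(t)}\Big]+C_b\|B_t\|^3.$$
The bracket is nonpositive, by Proposition 1 applied to the law of $B_tu$.

Let $\tau$ be the first time at which $\|S_t\|>b$. Since $M_1=1$, (5) gives $\mathbb EM^k_{T\wedge\tau}\le1+o(1)$. Doob's inequality gives $\mathbb P\{\tau\le T\}\le C/b^2$.

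On $\{\tau>T\}$, (5) and a change of scale give
$$\log M_T=\phi\Big(\frac{Y_T}{\sqrt{k+17}}\Big)-\frac q2\log(k+17)+o(1).$$
Put $h=(k+1)(k+17)$ and use Lemma 2(a) with $\kappa=1/(k+1)$. This yields
$$\log M_T^k\ge\frac{k^2}{2h}\|Y_T\|_K^2-\frac{kq}2\log h-o(1).$$
By Markov's inequality, and then letting $b\to\infty$, for every $\varepsilon>0$,
$$\limsup_T\mathbb P\Big\{\|Y_T\|_K^2>\frac h{k^2}\Big(2\log\frac1\delta+kq\log h\Big)+\varepsilon\Big\}\le\delta.$$
Since $h<(k+9)^2$ and $X_T-Y_T\to0$ in probability, (i) follows.

**(ii)** Let $\Sigma$ be the covariance of $Y_T$. By (5) and (8), $u^T\Sigma u\ge(1-o(1))\sigma^2(u)$ for all $u$. By duality, $\|x\|_K^2\ge(1-o(1))\,x^T\Sigma^{-1}x$ for all $x$. Therefore $\mathbb E\|Y_T\|_K^2\ge(1-o(1))q$.

For the second bound, apply Lemma 3 to a small ball around $x\in O$. The draws before $T'$ contribute a term of bounded variance. For large $L$, its norm is at most $\varepsilon L$ with probability at least $1/2$. Let $\varepsilon\to0$ and optimize over $x$. Lemma 1 transfers both bounds to $X_T$. ∎

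### Proof of Proposition 2

**(i)** Let $\Pi'$ be a small compact convex neighborhood of $\pi$ in $\Pi$. Whenever $\pi_t\notin\Pi'$, replace $\xi_t$ by a fresh draw with allocation $\pi$. Almost surely this changes finitely many terms, so it leaves the cluster set unchanged. The proof of Theorem 1(i) applies to the modified sequence, with $\Pi'$ in place of $\Pi$. The corresponding bodies tend to $E_\pi$ as $\Pi'$ shrinks to $\pi$.

**(ii)** The support functions of $K$ and $E_\pi$ are $\sigma(u)$ and $(u^T\Sigma_\pi u)^{1/2}$. Their squares are integrals of continuous functions, the first bounded by the second. They agree for all $u$ exactly when $v(u)=u^T\Gamma_\pi u$ for all $u$.

**(iii)** We use the standard determinant argument of optimal design theory. Let $\pi$ minimize $\det\Gamma_\pi$, and put $h_i=g_i^T\Gamma_\pi^{-1}g_i/\pi_i$. First-order optimality gives $\sum_ih_i\pi_i'/\pi_i\le\sum_ih_i=q$ for all $\pi'\in\Pi$.

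Suppose $u^T\Gamma_\pi u=1$ and put $a_i=\langle u,g_i\rangle$. Then $a_i^2/\pi_i\le h_i$, so
$$1=\Big(\sum_i\frac{a_i^2}{\pi_i}\Big)^2\le\sum_i\frac{a_i^2}{\pi_i'}\ \sum_i\frac{a_i^2\pi_i'}{\pi_i^2}\le q\,u^T\Gamma_{\pi'}u.$$
Thus $u^T\Gamma_\pi u\le q\,v(u)$ for all $u$. Integrate along $e^{-sH}u$. ∎

### Proof of the extensions

Lemma 1 uses only bounded, conditionally unbiased weights. In the upper bounds, the conditional covariance appears only in traces against positive semidefinite matrices, so it can be replaced by the larger matrix $\Gamma_{\pi_t}$.

For the Poisson lower bounds, use the true conditional covariance in the definition of $\lambda_t$. Inequalities (8) and (9) then lose at most the factor $1-\pi_{\max}$.

For averaged iterates, Lemma 1 gives the linear representation with $B_t=T^{-1/2}H^{-1}$. The proofs of Theorem 2(i) and of the bound $q$ use only (5), (8) and Lemma 2(a), which hold with the new $\sigma$. ∎

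## Appendix B. Rate bound analysis

### Proof of Theorem 3

**(i)** The map $\nabla\chi$ is a bijection from $\mathbb R^q$ onto the interior of $2\mathcal B$, with inverse $\nabla R$ (see [7]). The algorithm is therefore well defined.

For $\theta\in\mathcal B$, the set $\theta+\mathcal B$ lies in $2\mathcal B$ and has relative volume $2^{-q}$. Jensen's inequality gives $\chi(y)\ge\langle y,\theta\rangle-q\log2$. Hence $0\le R\le q\log2$ on $\mathcal B$, and $D_R(\theta,\theta_1)\le q\log2$ on $\Theta$.

For $\theta\in\Theta$, the optimality of $\theta_{t+1}$ gives the usual mirror descent inequality [4]:
$$\eta\langle\hat g_t,\theta_t-\theta\rangle\le D_R(\theta,\theta_t)-D_R(\theta,\theta_{t+1})+\sup_z\{\eta\langle\hat g_t,\theta_t-z\rangle-D_R(z,\theta_t)\}.$$
By conjugacy, the supremum equals $\log\int e^{U}d\mu_{\theta_t}$, where $U=-\eta\langle\hat g_t,u-\theta_t\rangle$.

Under $\mu_{\theta_t}$, the variable $U$ is centered and log-concave. By (3) and the choice of $p$, whichever unit is drawn,
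$$\operatorname{sd}(U)\le\frac{4\eta\int W_{I_t}\,d\mu_{\theta_t}}{Np_{I_t}(\theta_t)}=4\eta\int\overline W\,d\mu_{\theta_t}\le8\eta D\le\frac13.$$
The tail bound quoted in Appendix A gives $\int|U|^jd\mu_{\theta_t}\le e\,j!\,(8\eta D)^j$. Summing the exponential series,
$$\log\int e^U\,d\mu_{\theta_t}\le6(8\eta D)^2.$$

Sum over $t$, and use unbiasedness and convexity:
$$\mathbb E\widehat L_N(\bar\theta_T)-\widehat L_N(\theta)\le\frac{q\log2}{\eta T}+384\,\eta D^2=(24\log2+16)\,D\sqrt{q/T}.$$
The constant is less than 33.

**(ii)** We use the standard bandit construction [3, 8]. Let $\Theta$ be the probability simplex and take $q$ strata of equal size. For a unit $i$ in stratum $j$, put
$$\psi_i(\theta)=-q\,z_i\theta_j,\qquad z_i\in\{-1,1\},\qquad W_i(u)=q|u_j|.$$
Then $\overline W$ is the $\ell_1$ norm and $D=1$.

Choose $J$ uniformly in $\{1,\dots,q\}$. Draw the $z_i$ independently, with mean $4\varepsilon$ in stratum $J$ and mean $0$ elsewhere. If the strata are large enough, the expected error of any output $\hat\theta\in\Theta$ is at least $4\varepsilon(1-\mathbb E\hat\theta_J)-\varepsilon/3$. A guarantee of $\varepsilon$ therefore forces $\mathbb E\hat\theta_J\ge2/3$.

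An evaluation reveals at most one new label. The two label laws have Kullback-Leibler divergence at most $16\varepsilon^2$ in either direction. Let $P_j$ be the law of the observations given $J=j$, and let $P_0$ be their law when all labels are fair.

For any method, the chain rule gives $\sum_j\mathrm{KL}(P_0\|P_j)\le16\varepsilon^2T$. Pinsker's inequality yields
$$\frac23\le\frac1q+\sqrt{8\varepsilon^2T/q},$$
so $T\ge q/(288\varepsilon^2)$.

If the units are selected in advance, their law does not depend on $J$, so we also have $\sum_j\mathrm{KL}(P_j\|P_0)\le16\varepsilon^2T$. The mutual information between $J$ and the observations is then at most $16\varepsilon^2T/q$. Fano's inequality, applied to an index drawn from $\hat\theta$, gives
$$\frac23\log q-\log2\le16\varepsilon^2T/q.$$
Together with the previous bound, this proves the claim for all $q\ge2$. ∎
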